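# The Egalitarian Cost of Sharing Incentives Over Multiple Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who pool a resource over several rounds would like the outcome to be egalitarian, and each would like to do nearly as well as it could alone. Li, Plaxton, and Sinha showed that the lexicographic maximin mechanism is non-wasteful, envy-free, group strategyproof, resource monotonic, and population monotonic, and that it gives every agent half of its stand-alone utility. They also showed that exact maximin fairness permits no factor above one-half. We study what a larger factor $z$ costs when the other properties are kept.

We prove that every such mechanism with $z>1/2$ loses a polynomial factor in maximin welfare. For mechanisms that treat agents and rounds symmetrically, we determine the exponent exactly for every $z$ and give a mechanism that attains it. For example, when $z=4/5$, the best guarantee for $n$ equally endowed agents is $n^{-3/4+o(1)}$ times the optimum. These impossibility results use population monotonicity in the sense of Li et al., which includes decreases in endowments. If monotonicity is required only when agents depart, we obtain a $(1-z)/z$ fraction of the optimum together with all of the other properties.

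## 1 Introduction

Shared computing clusters let their owners lend capacity in quiet periods and borrow it in busy ones. A rule for dividing such a pool should even out the totals that the owners receive over time. It should also protect each owner from being much worse off inside the pool than outside it. This paper quantifies the conflict between these goals.

We work in the offline model of Li, Plaxton, and Sinha [6]. Each agent owns a fixed fraction of the pool and reports its demands for all rounds in advance. Its utility is the number of demanded units that it receives, and there are no payments. A mechanism has $z$-sharing incentives ($z$-SI) if every agent obtains at least $z$ times the utility of its own fraction of the pool. It is maximin fair (MMF) if it maximizes the least utility per unit of endowment.

The main result of [6] is a mechanism that is lexicographically MMF and $\frac12$-SI. It is also frugal, non-wasteful (NW), envy-free (EF), group strategyproof (GSP), resource monotonic (RM), and population monotonic (PM). We call a mechanism with these last six properties *regular*. Li et al. prove that an exactly MMF mechanism cannot improve on the factor $\frac12$. This leaves open whether a regular mechanism can have much better sharing incentives and still be approximately MMF.

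We show that no constant approximation is possible, or even an $n^{o(1)}$ approximation. We also construct regular mechanisms $\mathcal M_\theta$, for $0<\theta\le1$, whose approximation exponents are optimal among symmetric regular mechanisms. Finally, we construct mechanisms $\mathcal F_\rho$, for $0\le\rho\le1$, that avoid the polynomial loss under a weaker form of PM. The table gives the guarantees for $n$ equally endowed agents. The functions $z$ and $\kappa$ are defined in Section 2; $z(\theta)$ ranges over $(\frac12,1]$, and $\kappa(\theta)$ is close to $\sqrt\theta$.

| Mechanism | SI factor | Fraction of maximin value | Other properties |
|---|---|---|---|
| Li et al. [6] | $1/2$ | $1$ | regular |
| $\mathcal M_\theta$ | $z(\theta)$ | $n^{-\kappa(\theta)}$ | regular, symmetric |
| $\mathcal F_\rho$ | $1/(1+\rho)$ | $\rho$ | regular, except that PM is only for departures |

**Related work.** Bogomolnaia and Moulin [1] established the incentive and monotonicity properties of the egalitarian rule for dichotomous preferences. Li et al. [6] extended these to fractional demands and unequal endowments.

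Freeman et al. [4] study the online problem. They show that the static mechanism, which applies max-min fairness separately in each round, is strategyproof, efficient, and $1$-SI. Vuppalapati et al. [9] observe that it can create a disparity of order $n$ between agents. Their Karma mechanism, like the dynamic mechanism analyzed by Fikioris et al. [3], guarantees each agent part of its share in each round and distributes the remainder according to cumulative allocations. These online mechanisms are not strategyproof. Our mechanism $\mathcal F_\rho$ adapts their idea of a partial guarantee to the offline model. Zahedi and Freeman [10] show that credit fairness, which together with efficiency strengthens SI, is incompatible with anonymity, efficiency, and strategyproofness in the online model.

Chandramouli and Sethuraman [2] study strategyproof rules for bipartite flows. Kawase et al. [5] prove that a water-filling mechanism for fractional assignment is EF and GSP, and compare its egalitarian welfare with that of a quadratic programming mechanism. Entropy objectives, which we use to define $\mathcal M_\theta$, appear in the work of Moulin and Sethuraman [8] on bipartite rationing. We are not aware of an earlier determination of the trade-off studied here.

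**Significance of our work.** Our first contribution is the family $\mathcal M_\theta$ (Theorems 1–3). It attains every SI factor above $\frac12$ while retaining regularity, with an explicit maximin guarantee.

Our second contribution is a polynomial impossibility bound for every regular $z$-SI mechanism with $z>\frac12$ (Theorem 4). Thus, among regular mechanisms, the factor $\frac12$ of [6] remains optimal when exact maximin fairness is replaced by any subpolynomial approximation. For symmetric mechanisms the bound matches the exponent of $\mathcal M_\theta$. Without symmetry a gap remains between the two exponents, though their ratio tends to one as $z$ tends to $\frac12$.

Our third contribution identifies an assumption responsible for the loss (Theorem 5). If PM is required only for departures, then, for example, $\frac23$-SI is compatible with half of the maximin value for any number of agents. The proofs are collected in the appendix.

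## 2 Preliminaries

We use the model of [6], in which each round is an object. An instance $I=(A,B,\alpha,\beta,d)$ consists of finite sets of agents $A$ and objects $B$, endowments $\alpha(a)>0$, supplies $\beta(b)\ge0$, and demands $d(a,b)\ge0$. A set used as an argument denotes a sum, as in $\alpha(A)$.

An allocation is a function $\mu:A\times B\to\mathbb R_{\ge0}$ with $\mu(A,b)\le\beta(b)$ for all $b$. The utility of agent $a$ is
$$u(\mu,d,a)=\sum_b\min(\mu(a,b),d(a,b)).$$
Agent $a$ is *short* at $b$ if $\mu(a,b)<d(a,b)$, and is *satisfied* if it is short at no object. Object $b$ is *exhausted* if $\mu(A,b)=\beta(b)$. We write $\xi(a,b)=\mu(a,b)/\alpha(a)$, and we call $\ell(a)=\xi(a,B)$ the *level* of $a$. Primed symbols refer to a second instance and allocation.

**Desiderata for allocations.** An allocation is *frugal* if $\mu\le d$, in which case $u(\mu,d,a)=\alpha(a)\ell(a)$. A frugal allocation is *NW* if every object at which some agent is short is exhausted. An allocation is *EF* if
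$$u(\mu,d,a)\ge\sum_b\min\big(\alpha(a)\xi(c,b),\,d(a,b)\big)$$
for all agents $a$ and $c$. It is *$z$-SI* if, for every agent $a$,
$$u(\mu,d,a)\ge z\sum_b\min\Big(\frac{\alpha(a)}{\alpha(A)}\beta(b),\,d(a,b)\Big).$$
The last sum is the *stand-alone utility* of $a$. The *maximin value* of $I$ is
$$\lambda(I)=\max_\mu\min_a u(\mu,d,a)/\alpha(a).$$

**Desiderata for mechanisms.** A mechanism $M$ maps each instance $I$ to a nonempty set $M(I)$ of allocations. It has one of the preceding properties if all of its outputs do. The following comparisons must hold for every choice of outputs on the two instances involved.

- $M$ is *GSP* if no coalition can change its reported demands so that some member gains and no member loses. Some members may report truthfully.
- $M$ is *RM* if increasing supplies never lowers an agent's utility.
- $M$ is *PM* if removing agents and decreasing endowments never lowers the utility of a remaining agent whose endowment is unchanged.
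- $M$ is *departure monotonic* if removing agents never lowers the utility of a remaining agent.

An automorphism of $I$ is a pair of permutations of $A$ and $B$ that preserves $\alpha$, $\beta$, and $d$. We call $M$ *symmetric* if every $M(I)$ contains an allocation that is invariant under all automorphisms of $I$. This holds whenever $M$ ignores the names of agents and objects and returns a single allocation or a convex set of allocations.

The *maximin ratio* $r_M(n)$ is the infimum of $\min_a u(\mu,d,a)/\lambda(I)$ over all instances $I$ with $n$ agents of endowment $1$ and $\lambda(I)>0$, and all $\mu$ in $M(I)$.

**The trade-off curve.** For $\theta$ in $(0,1]$, let
$$\sigma(\theta)=\max_{0\le y\le1}(y^\theta-y),\qquad z(\theta)=\frac1{1+\sigma(\theta)}.$$
For $\theta<1$ the maximum is attained at $y=\theta^{1/(1-\theta)}\le1/e$, so $\sigma(\theta)=(1-\theta)\theta^{\theta/(1-\theta)}$. The function $z$ is an increasing bijection from $(0,1]$ to $(\frac12,1]$.

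Starting from $e_0=0$ and $s_1=1$, define
$$e_t=e_{t-1}+\theta s_t,\qquad s_{t+1}=s_t-e_t\qquad(t\ge1).\tag{1}$$
Let $T$ be the least index with $s_{T+1}\le0$, and let $\kappa(\theta)=e_T$. For example, $z(\frac12)=\frac45$ and $\kappa(\frac12)=\frac34$, while $z(1)=\kappa(1)=1$.

**Lemma 1.** *The index $T$ exists, and $\theta\le\kappa(\theta)^2\le\theta/(1-\theta/4)$.*

## 3 Balanced Mechanism

Fix $\theta$ in $(0,1]$, and let $\varphi(x)=x\ln x$, with $\varphi(0)=0$. The frugal NW allocations form the nonempty polytope given by $0\le\mu\le d$ and $\mu(A,b)=\min(\beta(b),d(A,b))$ for all $b$. Mechanism $\mathcal M_\theta$ returns the point of this polytope that minimizes
$$\sum_a\alpha(a)\Big[(1-\theta)\,\varphi(\ell(a))+\theta\sum_b\varphi(\xi(a,b))\Big].\tag{2}$$
The first term favors equal totals, and the second favors equality within each round. In particular, $\mathcal M_1$ is the static mechanism.

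Minimizing (2) is a flow problem with separable convex costs. The objective is strictly convex, so the minimizer is unique and $\mathcal M_\theta$ is symmetric.

### 3.1 Technical Properties of Mechanism $\mathcal M_\theta$

Define $\pi(a,b)=\xi(a,b)^\theta\,\ell(a)^{1-\theta}$, with $0^0=1$. We call a frugal NW allocation *balanced* if
$$\pi(c,b)\le\pi(a,b)\quad\text{for every agent $c$, whenever $a$ is short at $b$.}\tag{3}$$

**Lemma 2.** *The output of $\mathcal M_\theta$ is balanced.*

The next lemma compares two balanced allocations. It plays the role of the two-agent comparisons in the RM proof of [6] and in [3].

**Lemma 3.** *Let $\mu$ and $\mu'$ be balanced allocations of instances $I$ and $I'$. There are no agents $a,c$ and object $b$ for which both of the following hold:*

1. *$a$ is short at $b$ in $I$, $\xi'(a,b)\ge\xi(a,b)$, and $\ell'(a)\ge\ell(a)$;*
2. *$c$ is short at $b$ in $I'$, $\xi'(c,b)<\xi(c,b)$, and $\ell'(c)\le\ell(c)$.*

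An agent may lose resources to agents with somewhat higher levels, who in turn lose resources to others. To control such chains, we bound each negative moment of the levels by a lower one. We then iterate the bound, in the manner of Moser's method for elliptic equations [7].

**Lemma 4.** *Suppose that all endowments are at least $1$ and $\lambda(I)\ge1$. Let $\mu$ be balanced, with all levels positive, and write $Z_p=\sum_a\alpha(a)\ell(a)^{-p}$ for real $p$. Then, for every $p>0$,*
$$Z_p\le Z_{q(p)}^{\,1+\theta p},\qquad\text{where }q(p)=\frac p{1+\theta p}-1.$$

### 3.2 Game-Theoretic Properties of Balanced Allocations

**Theorem 1.** *Every balanced allocation is EF and $z(\theta)$-SI.*

**Theorem 2.** *Let $W=\alpha(A)/\min_a\alpha(a)$. In a balanced allocation of $I$, every agent has level at least $W^{-\kappa(\theta)}\lambda(I)$. In particular, $r_{\mathcal M_\theta}(n)\ge n^{-\kappa(\theta)}$.*

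### 3.3 Game-Theoretic Properties of Mechanism $\mathcal M_\theta$

The remaining properties follow from Lemma 3. In each case, a violation yields an object that has shifted from an agent whose level fell to an agent whose level did not.

**Theorem 3.** *Mechanism $\mathcal M_\theta$ is RM, PM, and GSP. Hence it is regular.*

## 4 Impossibility Results

We now show that a polynomial loss is unavoidable. The argument does not need RM.

**Theorem 4.** *Let $M$ be frugal, NW, EF, GSP, PM, and $z$-SI, where $\frac12<z\le1$. Let $\sigma=1/z-1$, and let $\theta$ belong to $(0,1]$. Then*
$$r_M(n)\le n^{-\kappa(\theta)+o(1)}$$
*in each of the following cases:*

- *(a) $y^\theta=y+\sigma/(1-y)$ for some $y$ in $(0,\frac12]$;*
- *(b) $M$ is symmetric and $z=z(\theta)$.*

Since $\sigma<1$, every sufficiently small $y$ determines a value of $\theta$ as in (a). Combining Theorems 1–4 gives our main conclusion.

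**Corollary 1.** *For each $z>\frac12$ there is a $c>0$ such that every regular $z$-SI mechanism has maximin ratio $O(n^{-c})$. The best maximin ratio of a symmetric regular $z(\theta)$-SI mechanism is $n^{-\kappa(\theta)+o(1)}$.*

Case (a) is not much weaker than case (b). For $z=\frac45$, taking $y=\frac15$ gives an exponent above $0.65$, compared with $0.75$. Now let $z=\frac12+\delta$ with $\delta\to0$, so that $1-\sigma\sim4\delta$. Since $1-\sigma(\theta)\sim\theta\ln(1/\theta)$, case (b) has $\theta\sim4\delta/\ln(1/\delta)$. Case (a) with $y=\delta/\ln(1/\delta)$ gives the same asymptotic value of $\theta$. By Lemma 1, the optimal exponent is therefore $(2+o(1))\sqrt{\delta/\ln(1/\delta)}$, with or without symmetry.

The main tool is the next lemma. It shows that an agent who is short keeps its SI guarantee even if we shrink the endowments of its competitors, to an extent determined by the bundle of a single *witness* $w$.

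**Lemma 5.** *Let $M$ be frugal, NW, EF, GSP, PM, and $z$-SI, and let $\mu$ belong to $M(I)$. Suppose that agent $a$ is short at every object of a nonempty set $U$, and that some agent $w\ne a$ has $\xi(w,b)\ge\tau>0$ for all $b$ in $U$. Define*
$$V=\alpha(a)+\sum_{c\ne a}\min\Big(\alpha(c),\ \max_{b\in U}\frac{\mu(c,b)}\tau\Big).$$
*Then*
$$\frac{\ell(a)}z\ \ge\ \frac{\beta(U)}V+\sum_{b\notin U}\min\Big(\xi(a,b),\frac{\beta(b)}V\Big).$$

To prove Theorem 4, we arrange equally endowed agents in layers. Each agent has a burst of demand in one round, where it competes with the small demands of the preceding layer. We then add *probes*, which are agents of negligible endowment.

If many bursts are well served, Lemma 5 forces the mechanism to serve probes that span a few of those rounds. These probes become witnesses for probes that span more rounds, and so on. The last witness forces some agent of the preceding layer to have a large utility. Hence low utilities in one layer imply still lower utilities in the next, at the rate given by (1).

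The final instance has equal endowments, but the proof uses the properties of $M$ on instances with unequal endowments.

## 5 Departure Monotonic Mechanism

Theorem 4 fails if PM is weakened to departure monotonicity. Fix $\rho$ in $[0,1]$. For each object $b$, let
$$\omega_b=\sup\Big\{\omega\ge0:\sum_a\min(d(a,b),\alpha(a)\omega)\le(1-\rho)\beta(b)\Big\},$$
which may be infinite. Define the *floor* $g(a,b)=\min(d(a,b),\alpha(a)\omega_b)$.

Mechanism $\mathcal F_\rho$ returns the allocations that lexicographically maximize the increasingly sorted vector of levels subject to $g\le\mu\le d$. Thus it divides a $1-\rho$ fraction of each round statically, and uses the remainder to equalize the totals. The mechanism of [6] is $\mathcal F_1$.

**Theorem 5.** *Mechanism $\mathcal F_\rho$ is frugal, NW, EF, GSP, RM, departure monotonic, and $\frac1{1+\rho}$-SI. On every instance $I$, it gives each agent level at least $\rho\lambda(I)$.*

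## 6 Concluding Remarks

For regular mechanisms, the factor $\frac12$ is a sharp threshold. Exact maximin fairness is possible at the threshold, and every larger factor forces a polynomial loss.

Two questions remain. The first is whether an asymmetric regular mechanism can improve on the exponent $\kappa(\theta)$, within the range left by Theorem 4(a). The second is whether the trade-off in Theorem 5 is optimal; we have not proved a matching bound for departure monotonic mechanisms.

## Appendix A: Proofs

Throughout the appendix, $\gamma=1/\theta-1$ and $x^+=\max(x,0)$. The inequality in (3) is equivalent to
$$\ell(c)^\gamma\,\xi(c,b)\le\ell(a)^\gamma\,\xi(a,b).\tag{4}$$
On the domain $0\le\xi\le\ell$, the quantity $\xi^\theta\ell^{1-\theta}$ is nondecreasing in both variables. It increases strictly if $\xi$ increases strictly and $\ell$ does not decrease.

### A.1 Proof of Lemma 1

As long as $s_1,\dots,s_t$ are positive, we have $e_t\ge\theta$ and hence $s_{t+1}\le s_t-\theta$. So $T$ exists.

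For $t\ge2$, equation (1) gives
$$e_t^2-e_{t-1}^2=\theta s_t(e_t+e_{t-1})=\theta s_t(s_{t-1}-s_{t+1}).$$
Hence $e_t^2+\theta s_ts_{t+1}$ is independent of $t$, and its value at $t=1$ is $\theta$. The numbers $s_T$ and $-s_{T+1}$ are nonnegative and sum to $e_T$, so their product lies in $[0,e_T^2/4]$. Therefore $\theta\le e_T^2\le\theta+\theta e_T^2/4$. ∎

### A.2 Proof of Lemma 2

Suppose that $a$ is short at $b$ and $\pi(a,b)<\pi(c,b)$. Then $\mu(c,b)>0$, so we can move a small amount $x>0$ of $b$ from $c$ to $a$ without leaving the polytope. The derivative of (2) with respect to $x$ is $\ln\pi(a,b)-\ln\pi(c,b)$, evaluated after the move. This is negative for all sufficiently small $x>0$, contradicting optimality. ∎

### A.3 Proof of Lemma 3

Balance in the two instances and the monotonicity of $\pi$ would give
$$\pi'(a,b)\le\pi'(c,b)<\pi(c,b)\le\pi(a,b)\le\pi'(a,b),$$
which is impossible. ∎

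### A.4 Proof of Lemma 4

Let $f(a)=\ell(a)^{-p}$. Let $F_b$ be the maximum of $f$ over the agents short at $b$, with $F_b=0$ if there are none. Let $\mu^*$ be a frugal allocation in which every level is at least $1$.

An agent with $f(a)>F_b$ is not short at $b$, so $\mu^*(a,b)\le\mu(a,b)$. Also, $F_b\beta(b)=F_b\mu(A,b)$ by NW. Therefore
$$\sum_af(a)\mu^*(a,b)\le\sum_a(f(a)-F_b)^+\mu^*(a,b)+F_b\beta(b)\le\sum_c\max(f(c),F_b)\,\mu(c,b).$$
Summing over $b$ gives
$$Z_p\le\sum_c\alpha(c)\sum_b\max(f(c),F_b)\,\xi(c,b).\tag{5}$$

Fix $c$. For each $b$, choose an agent $\iota(b)$ that is either $c$ or short at $b$, and that has $f(\iota(b))=\max(f(c),F_b)$. In either case, (4) holds with $a=\iota(b)$. Let $x(a)=\xi(c,\iota^{-1}(a))$. Then
$$\sum_ax(a)=\ell(c),\qquad x(a)\le\ell(a)^{1/\theta}\ell(c)^{-\gamma},$$
where the inequality follows by summing (4) over $\iota^{-1}(a)$.

Let $\nu=\theta p/(1+\theta p)$, so that $p/\nu=p+1/\theta$ and $1-\nu-\gamma\nu=-q(p)$. By Hölder's inequality, the inner sum in (5) is
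$$\begin{aligned}\sum_af(a)x(a)&\le\ell(c)^{1-\nu}\Big(\sum_af(a)^{1/\nu}x(a)\Big)^\nu\\&\le\ell(c)^{-q(p)}\Big(\sum_a\ell(a)^{-p}\Big)^\nu\le\ell(c)^{-q(p)}Z_p^\nu.\end{aligned}$$
The last step uses $\alpha\ge1$. Substituting into (5) gives $Z_p^{1-\nu}\le Z_{q(p)}$. The lemma follows because $1/(1-\nu)=1+\theta p$. ∎

### A.5 Proof of Theorem 1

Fix an agent $a$, and let $U$ be the set of objects at which it is short.

For EF, consider another agent $c$. If $\ell(c)\le\ell(a)$, the scaled bundle of $c$ has total size at most the utility of $a$. If $\ell(c)>\ell(a)$, then (3) gives $\xi(c,b)\le\xi(a,b)$ on $U$, and $a$ receives its full demand outside $U$. In neither case does $a$ envy $c$.

For SI, write $\xi(a,U)=y\ell(a)$ with $y$ in $[0,1]$. Summing (4) over $U$, we find that every agent $c$ satisfies
$$\xi(c,U)^{1/\theta}\le\ell(c)^\gamma\xi(c,U)\le y\,\ell(a)^{1/\theta}.$$
Thus $\xi(c,U)\le y^\theta\ell(a)$. The objects of $U$ are exhausted, so $\beta(U)\le\alpha(A)y^\theta\ell(a)$. The stand-alone utility of $a$ is therefore at most
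$$\frac{\alpha(a)}{\alpha(A)}\beta(U)+d(a,B\setminus U)\le(y^\theta+1-y)\,\alpha(a)\ell(a)\le(1+\sigma(\theta))\,u(\mu,d,a).\qquad∎$$

### A.6 Proof of Theorem 2

We may assume that $\lambda(I)>0$. Every stand-alone utility is then positive, so every level is positive by Theorem 1. Balance is preserved by scaling $\alpha$, and by scaling $\beta$, $d$, and $\mu$ together. We may therefore assume that $\min_a\alpha(a)=1$ and $\lambda(I)=1$. Then $Z_0=W$ and Lemma 4 applies.

Take $p$th roots in Lemma 4 and let $p\to\infty$. Since $q(p)\to\gamma$, we obtain
$$\frac1{\min_a\ell(a)}\le Z_\gamma^\theta.\tag{6}$$
This proves the theorem for $\theta=1$. Now assume that $\theta<1$, so that $T\ge2$.

*Claim 1: If $p>0$ and $q(p)\le0$, then $Z_p\le W^{1+\theta p}$.*

The function $q$ is increasing and vanishes at $p^*=1/(1-\theta)$, so $p\le p^*$. Lemma 4 gives $Z_{p^*}/W\le W^{\theta p^*}$. By the power mean inequality, $Z_p/W\le(Z_{p^*}/W)^{p/p^*}\le W^{\theta p}$. This proves the claim.

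For $1\le t\le T$, let $p_t=s_{t+1}/e_t$. Then $p_1=\gamma$ and $p_T\le0$. For $t<T$ we have $p_t>0$, and (1) gives
$$1+\theta p_t=e_{t+1}/e_t,\qquad q(p_t)=p_{t+1}.$$
Applying Lemma 4 for $t<T-1$ and Claim 1 for $t=T-1$ yields
$$Z_\gamma^\theta=Z_{p_1}^{e_1}\le\dots\le Z_{p_{T-1}}^{e_{T-1}}\le W^{e_T}.$$
Together with (6), this proves the theorem. ∎

### A.7 Proof of Theorem 3

*RM and PM.* Obtain $I'$ from $I$ by restricting to a set of agents $A'\subseteq A$ and taking $\alpha'\le\alpha$ and $\beta'\ge\beta$. Let $\mu$ and $\mu'$ be the outputs. It suffices to show that $L=\{c\in A':\ell'(c)<\ell(c)\}$ is empty.

If it is not, some object $b$ satisfies
$$\mu'(L,b)=\sum_{c\in L}\alpha'(c)\xi'(c,b)<\sum_{c\in L}\alpha'(c)\xi(c,b)\le\mu(L,b).$$
Choose $c$ in $L$ with $\xi'(c,b)<\xi(c,b)$. Then $\mu'(c,b)<\mu(c,b)$, so $c$ is short at $b$ in $I'$. By NW, $\mu'(A',b)=\beta'(b)\ge\mu(A',b)$. Hence some $a$ in $A'\setminus L$ has $\mu'(a,b)>\mu(a,b)$. This agent is short at $b$ in $I$ and has $\xi'(a,b)>\xi(a,b)$, contradicting Lemma 3.

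*GSP.* Let $d$ be the true demands, and suppose that a profitable joint misreport changes the instance from $I$ to $I'$ and the output from $\mu$ to $\mu'$. Let $G$ be the set of agents whose true utility does not fall. Then $G$ contains the coalition, and $\ell'\ge\ell$ on $G$. The agents outside $G$ are truthful and have $\ell'<\ell$.

The total true utility of $G$ rises, so some object $b$ satisfies
$$\sum_{a\in G}\min(\mu'(a,b),d(a,b))>\mu(G,b).\tag{7}$$
Thus some $a$ in $G$ is short at $b$ in $I$ and has $\mu'(a,b)>\mu(a,b)$. Since $b$ is exhausted under $\mu$, inequality (7) also implies that some $c$ outside $G$ has $\mu'(c,b)<\mu(c,b)$. This agent is short at $b$ in $I'$, again contradicting Lemma 3. ∎

### A.8 Proof of Lemma 5

We use the following consequence of GSP. Suppose that some agents lower their demands to at most what they receive in an output of $M$. Then all of them are satisfied in every output on the new instance. Otherwise, with the new demands as their true demands, they could profit by reporting the old ones.

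Let $C=A\setminus\{a\}$. We modify $I$ in four steps, writing $I_i$ for the instance after Step $i$ and $\mu_i$ for any allocation in $M(I_i)$.

*Step 1.* Replace the demands of each $c$ in $C$ by $\mu(c,\cdot)$. All agents of $C$ are satisfied in $\mu_1$. Since $\mu$ is frugal and NW, every object $b$ satisfies
$$\mu_1(a,b)\le\min\big(d(a,b),\beta(b)-\mu(C,b)\big)=\mu(a,b).$$

*Step 2.* Set the demand of $a$ to $\beta(b)$ for $b$ in $U$, and to $\mu(a,b)$ elsewhere. Frugality and NW imply that $\mu_2(a,b)\ge\mu(a,b)$ for all $b$, with equality outside $U$. If the inequality were strict at an object of $U$, this report would be profitable for $a$ in $I_1$, because $d(a,b)>\mu(a,b)$ on $U$. Hence $\mu_2(a,\cdot)=\mu(a,\cdot)$. By NW, all agents of $C$ are satisfied in $\mu_2$.

*Step 3.* Set the demands of $C$ outside $U$ to zero. By the opening observation, all agents of $C$ are satisfied in $\mu_3$.

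*Step 4.* Give each $c$ in $C$ the endowment
$$\alpha'(c)=\min\Big(\alpha(c),\ \max_{b\in U}\mu(c,b)/\tau\Big),$$
and remove $c$ if this is zero. The removed agents hold none of $U$ under $\mu$, and the new total endowment is $V$.

By PM, each agent of $C$ whose endowment is unchanged is satisfied in $\mu_4$. The witness $w$ is such an agent, so $\mu_4(w,b)\ge\tau\alpha'(w)$ on $U$. Each remaining agent $c$ whose endowment has decreased has $\alpha'(c)\tau\ge\mu(c,b)$ on $U$. The scaled bundle of $w$ would therefore satisfy $c$, and EF implies that $c$ is satisfied.

It follows that $\mu_4(a,b)\le\beta(b)-\mu(C,b)=\mu(a,b)$ on $U$. Outside $U$, frugality gives $\mu_4(a,b)\le\mu(a,b)$. Thus the utility of $a$ in $I_4$ is at most $\alpha(a)\ell(a)$. Its stand-alone utility in $I_4$ is $\alpha(a)$ times the right-hand side of the claimed inequality, so $z$-SI completes the proof. ∎

### A.9 Proof of Theorem 4

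We treat the two cases together. In case (b), choose $y$ in $(0,\frac12]$ with $y^\theta=y+\sigma$: take $y=\theta^{1/(1-\theta)}$ if $\theta<1$, and $y=\frac12$ if $\theta=1$. The parameters $z$, $y$, and $\theta$ are fixed, and $n$ is sufficiently large.

For $j\ge0$, let $m_j=\lceil y^{-j}\rceil$; this sequence is strictly increasing. Let $k_0=1$. For $j\ge1$, let
$$k_j=\begin{cases}m_j-m_{j-1}&\text{in case (a)},\\ m_j&\text{in case (b)},\end{cases}\qquad R_j=1+\frac{\sigma m_j}{k_{j-1}}.$$
In both cases, the choice of $y$ gives
$$R_j\,k_{j-1}/k_j\longrightarrow y^\theta<1\qquad\text{as }j\to\infty.\tag{8}$$

**The instance.** Let $\varepsilon=1/\ln n$ and $K=\ln^2n$. With $s_t$ and $T$ as in (1), let
$$N_t=\lceil n^{s_t}/\ln^3n\rceil\quad(1\le t\le T),\qquad N_0=n-\sum_{t=1}^TN_t,\qquad N_{T+1}=0.$$

Instance $I$ has disjoint layers of agents $A_0,\dots,A_T$, where $|A_t|=N_t$ and all endowments are $1$. Each agent has its own *home* object, which has supply $K$, and demands one unit of it. Let $B_t$ be the set of home objects of $A_t$. For $1\le t\le T$, every agent of $A_{t-1}$ also demands $(1+\varepsilon)K/N_{t-1}$ units of every object in $B_t$. All other demands are zero. Giving each agent one unit of its home object shows that $\lambda(I)\ge1$.

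**The thresholds.** Let $v_0=2$. For $t=1,\dots,T$ in turn, let $J_t$ be the largest index with $m_{J_t}\le\varepsilon^2N_t/16$, and define
$$\tau_{t,J_t}=\frac{4v_{t-1}}{k_{J_t}},\qquad\tau_{t,j-1}=(1+2\varepsilon)R_j\,\tau_{t,j}\quad(1\le j\le J_t),\qquad v_t=\tau_{t,0}+\frac{2KN_{t+1}}{N_t}.$$

*Claim 1: We have $v_t=n^{-e_t+o(1)}$ for $0\le t\le T$. Moreover, $k_j\tau_{t,j}\le\varepsilon K/3$ for $1\le t\le T$ and $0\le j\le J_t$.*

The first assertion holds for $t=0$. For $t\ge1$ we have $s_t>0$, so $J_t\to\infty$ and $y^{-J_t}=n^{s_t+o(1)}$. The definitions give
$$k_j\tau_{t,j}=4v_{t-1}\prod_{i=j+1}^{J_t}(1+2\varepsilon)\frac{R_ik_{i-1}}{k_i}.\tag{9}$$
Taking $j=0$ and using (8) and induction on $t$, we obtain
$$\tau_{t,0}=v_{t-1}\,y^{(\theta+o(1))J_t}=n^{-e_{t-1}-\theta s_t+o(1)}=n^{-e_t+o(1)}.$$
The other term of $v_t$ is $n^{s_{t+1}-s_t+o(1)}=n^{-e_t+o(1)}$ if $t<T$, and is zero if $t=T$. This proves the first assertion.

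By (8), the factors in (9) are bounded, and all of those beyond a fixed index are less than $1$. Hence $k_j\tau_{t,j}=O(v_{t-1})=O(1)$, uniformly in $j$. Since $\varepsilon K=\ln n$, the second assertion follows.

**The probes.** Form an instance $I^+$ from $I$ as follows. For each $1\le t\le T$, each $1\le j\le J_t$, and each $S\subseteq B_t$ of size $m_j$, add a *$(t,j)$-probe*. It has endowment $\eta$, demands $\eta\tau_{t,j}$ units of each object in $S$, and demands nothing else. Choose $\eta>0$ so small that the probes have total endowment at most $1$ and total demand at most $v_T$.

Fix $\mu$ in $M(I^+)$. In case (b), choose it to be invariant under all automorphisms. Every permutation of $B_t$ extends to an automorphism of $I^+$, by permuting $A_t$ and the probes accordingly. The permutations that preserve $S$ fix the probe for $S$. Thus, in case (b), this probe receives the same amount of every object in $S$.

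Call a set $U\subseteq B_t$ *$j$-covered* if $|U|=k_j$ and some agent $w$ has $\xi(w,b)\ge\tau_{t,j}$ for all $b$ in $U$. Here we require $w$ to belong to $A_t$ if $j=0$, and to be a $(t,j)$-probe otherwise.

*Claim 2: Suppose that $U\subseteq B_t$ is $j$-covered with witness $w$, and that an agent $a\ne w$ is short at every object of $U$. With $\bar\tau=\tau_{t,j}/(1+2\varepsilon)$, we have*
$$(1+\sigma)\ell(a)\ge k_j\bar\tau+\sum_{b\notin U}\min(\xi(a,b),\bar\tau).$$

We apply Lemma 5 with $\tau=\tau_{t,j}$. By frugality, only three kinds of agents hold any of $U$. The agents of $A_{t-1}$ contribute at most $(1+\varepsilon)K/\tau$ to $V$. The agents whose homes lie in $U$ contribute at most $k_j$. The probes contribute at most $1$. Since also $\alpha(a)\le1$, Claim 1 gives
$$V\le\frac{(1+\varepsilon)K}\tau+3k_j\le\frac{(1+2\varepsilon)K}\tau.$$
Every object has supply $K$, so $\beta(b)/V\ge\bar\tau$ for all $b$. The claim follows.

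Call an object of $B_t$ *high* if the agent whose home it is receives at least $\tau_{t,0}$ units of it.

*Claim 3: For $1\le t\le T$ and $0\le j\le J_t$, every set $S$ of $m_j$ high objects in $B_t$ has a $j$-covered subset.*

We use induction on $j$. The case $j=0$ is the definition of a high object. For $j\ge1$, let $a$ be the probe for $S$. Suppose that $a$ is short at $m_{j-1}$ or more objects. By the induction hypothesis, these objects include a $(j-1)$-covered set $U$, whose witness is not $a$.

Apply Claim 2 to $U$. Here $\bar\tau=R_j\tau_{t,j}$, which is at least $\xi(a,b)$ for every $b$. Since $\xi(a,U)<k_{j-1}\tau_{t,j}$ and $\ell(a)\le m_j\tau_{t,j}$, we obtain the contradiction
$$\begin{aligned}(1+\sigma)\ell(a)&\ge k_{j-1}R_j\tau_{t,j}+\ell(a)-\xi(a,U)\\&>k_{j-1}(R_j-1)\tau_{t,j}+\ell(a)\\&=\sigma m_j\tau_{t,j}+\ell(a)\ \ge\ (1+\sigma)\ell(a).\end{aligned}$$

Hence $a$ receives its full demand at more than $m_j-m_{j-1}$ objects of $S$. This proves the claim in case (a). In case (b), $a$ receives the same amount of each object of $S$, so it receives its full demand at all $m_j$ of them.

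*Claim 4: For $0\le t\le T$, at most $\varepsilon N_t/4$ agents of $A_t$ have level greater than $v_t$.*

An agent of $A_0$ has total demand at most $1+2KN_1/N_0\le2$, which proves the claim for $t=0$. Let $t\ge1$, and assume the claim for $t-1$.

An agent of $A_t$ receives at most $2KN_{t+1}/N_t$ units away from its home. If its level exceeds $v_t$, then its home is high. So it suffices to rule out the possibility that $B_t$ has more than $\varepsilon N_t/4$ high objects.

At any object of $B_t$, at most $N_{t-1}/(1+\varepsilon)$ agents of $A_{t-1}$ receive their full demand. Thus at least $\varepsilon N_{t-1}/2$ are short. By the induction hypothesis, at least $\varepsilon N_{t-1}/4$ of these have level at most $v_{t-1}$.

If there are more than $\varepsilon N_t/4$ high objects, double counting yields an agent $a$ in $A_{t-1}$ with $\ell(a)\le v_{t-1}$ that is short at $\varepsilon^2N_t/16\ge m_{J_t}$ or more high objects. By Claim 3, these include a $J_t$-covered set, whose witness is not in $A_{t-1}$. Claim 2 now gives
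$$\ell(a)\ge\frac{k_{J_t}\tau_{t,J_t}}{(1+\sigma)(1+2\varepsilon)}=\frac{4v_{t-1}}{(1+\sigma)(1+2\varepsilon)}>v_{t-1}.$$
This contradiction proves Claim 4.

**Removing the probes.** By Claim 4, some agent of $A_T$ has utility at most $v_T$ under $\mu$. When we pass from $I^+$ to $I$, PM implies that no original agent loses utility. The total utility of a frugal NW allocation is the sum over the objects of the smaller of supply and total demand, so it is no larger in $I$ than in $I^+$. The original agents therefore gain, in total, at most the utility of the probes, which is at most $v_T$.

Hence some agent has utility at most $2v_T$ in the output on $I$. Since $\lambda(I)\ge1$, Claim 1 gives $r_M(n)\le2v_T=n^{-\kappa(\theta)+o(1)}$. ∎

### A.10 Proof of Theorem 5

Let $\mu$ be an output of $\mathcal F_\rho$, and call $h=\mu-g$ the *surplus*. The allocation is frugal by definition. It is NW because giving unused supply to a short agent would improve the sorted vector of levels. Similarly,
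$$\text{if $a$ is short at $b$ and $h(c,b)>0$, then $\ell(c)\le\ell(a)$,}\tag{10}$$
since otherwise a small transfer from $c$ to $a$ would be an improvement.

An agent that is short at $b$, or has positive surplus there, has floor $\alpha(a)\omega_b$. If some agent is short at $b$, then $\omega_b$ is finite and
$$g(A,b)=(1-\rho)\beta(b),\qquad h(A,b)=\rho\beta(b).\tag{11}$$
The first equality holds whenever $\omega_b$ is finite.

*EF and SI.* Let $U$ be the set of objects at which $a$ is short. If $\ell(c)>\ell(a)$, then (10) gives $\xi(c,b)\le\omega_b\le\xi(a,b)$ on $U$. EF follows as in Section A.5.

It also follows that $\xi(c,U)\le\ell(a)$ for every agent $c$. The objects of $U$ are exhausted, so $s=\beta(U)/\alpha(A)$ is at most $\ell(a)$. Since $\omega_b\ge(1-\rho)\beta(b)/\alpha(A)$, we have $\xi(a,U)\ge(1-\rho)s$. The stand-alone utility of $a$, divided by $\alpha(a)$, is thus at most
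$$s+\ell(a)-\xi(a,U)\le\ell(a)+\rho s\le(1+\rho)\ell(a).$$

*The maximin guarantee.* Let $S$ be the set of agents of minimum level. If no member of $S$ is short at $b$, then $\mu(S,b)=d(S,b)$. Otherwise, (10) and (11) give $\mu(S,b)\ge\rho\beta(b)$. Hence
$$\mu(S,B)\ge\rho\sum_b\min(\beta(b),d(S,b))\ge\rho\,\lambda(I)\,\alpha(S).$$

For RM and GSP, consider instances $I$ and $I'$ with the same agents and endowments and with $\beta'\ge\beta$. Let $\mu$ and $\mu'$ be outputs, and let $\hat\mu=\min(\mu',d)$. Suppose that $A$ is partitioned into $G$ and $L$, where $\ell'\ge\ell$ on $G$, while the agents of $L$ have unchanged demands and $\ell'<\ell$.

*Claim 1: If $\mu'(L,b)<\mu(L,b)$, then $\hat\mu(G,b)-\mu(G,b)\le\beta'(b)-\beta(b)$.*

We omit the argument $b$. Choose $c$ in $L$ with $\mu'(c)<\mu(c)$. This agent is short in $I'$, so $\omega'$ is finite. We consider two cases.

Case 1: $\omega'\ge\omega$. Then $\mu(c)>\alpha(c)\omega'\ge g(c)$, so $h(c)>0$. We show that every $a$ in $G$ satisfies $\hat\mu(a)-\mu(a)\le g'(a)-g(a)$. This is immediate if $h'(a)=0$. If $h'(a)>0$, then (10) in $I'$ gives
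$$\ell(a)\le\ell'(a)\le\ell'(c)<\ell(c).$$
By (10) in $I$, agent $a$ is not short there. Hence $\hat\mu(a)\le\mu(a)$, while $g'(a)=\alpha(a)\omega'\ge g(a)$, as required. Since $g'\ge g$ on $L$, summing gives
$$\hat\mu(G)-\mu(G)\le g'(A)-g(A)=(1-\rho)(\beta'-\beta).$$

Case 2: $\omega'<\omega$. We may assume that some $a$ in $G$ has $\hat\mu(a)>\mu(a)$. Then $a$ is short in $I$, and $\mu'(a)>\alpha(a)\omega>\alpha(a)\omega'$, so $h'(a)>0$. Any $x$ in $L$ with $h(x)>0$ satisfies
$$\ell'(x)<\ell(x)\le\ell(a)\le\ell'(a).$$
By (10), $x$ is not short in $I'$, so $h'(x)=d(x)-g'(x)\ge d(x)-g(x)\ge h(x)$. Thus $h'(L)\ge h(L)$. Every $x$ in $G$ satisfies
$$\hat\mu(x)\le\min\big(d(x),\alpha(x)\omega'+h'(x)\big)\le g(x)+h'(x).$$
Using (11) in both instances, we obtain
$$\hat\mu(G)-\mu(G)\le h'(G)-h(G)\le h'(A)-h(A)=\rho(\beta'-\beta).$$
This proves Claim 1.

*RM.* Let the demands be unchanged, so that $\hat\mu=\mu'$, and let $L$ be the set of agents who lose utility. If $L$ is nonempty, then $\mu'(L,b)<\mu(L,b)$ for some $b$. This object is exhausted in $I'$, so $\mu'(G,b)-\mu(G,b)>\beta'(b)-\beta(b)$. This contradicts Claim 1.

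*GSP.* Given a profitable misreport, define $G$ and choose $b$ satisfying (7) as in Section A.7. Let $L=A\setminus G$. Object $b$ is exhausted under $\mu$, so $\mu'(L,b)<\mu(L,b)$. Claim 1 with $\beta'=\beta$ contradicts (7).

*Departure monotonicity.* An agent with zero demands affects neither the floors nor the allocations of the other agents. Removing a set $C$ of agents is therefore equivalent to setting their demands to zero. If this hurt a remaining agent $a$, then in the instance where the true demands of $C$ are zero, the coalition $C\cup\{a\}$ could profit by reporting the original demands. This contradicts GSP. ∎
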